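# Strongly Stable Algorithms for Computing the Projection of a Point onto a Linear Manifold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The projection of a point onto a linear manifold and its Lagrange multiplier are computed from an orthogonal factorization so that, together, they solve one nearby projection problem exactly. With the Householder and Givens factorizations, no assumption on rank or conditioning is needed. With the modified Gram-Schmidt factorization a computable test must be passed, which always happens if the constraints are homogeneous or have full numerical rank. Floating point examples show that the usual algorithms lack this property. For constraints of full numerical rank, the forward error bounds of Arioli and Laratta are improved.

## 1. INTRODUCTION

Let $A$ be a real $n\times m$ matrix, $m\le n$, with nonzero columns $a_j$. The projection of a point $p$ onto the manifold $A^Tx=b$ is the solution $x^*$ of

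$$\min_{A^Tx=b}\tfrac12\|x-p\|^2. \tag{1.1}$$

Whatever the rank of $A$, a vector $x$ solves (1.1) if and only if there is a multiplier $\lambda$ with

$$x+A\lambda=p,\qquad A^Tx=b. \tag{1.2}$$

We write $\|\cdot\|$ for the 2-norm, $K(A)=\|A\|\|A^+\|$, and eps for the unit roundoff. Absolute values of vectors are taken componentwise.

Arioli and Laratta [1, Theorem 4.3 and Section 5] bound the error of two algorithms for (1.1) based on $A=QR$. They assume that scalar products are accumulated in double precision. For the modified Gram-Schmidt method, with $m^2K(A)\,\mathrm{eps}$ small, their bounds have the order

$$m^{\kappa}\,\mathrm{eps}\,K(A)\,\bigl(\|x^*\|+\|x^*-p\|\bigr), \tag{1.3}$$

where $\kappa=3$ for one algorithm and $\kappa=7/2$ for the other.

For the Householder method, the stability of $x$ taken alone is well understood [2, 3, 4]. The closest work on the modified Gram-Schmidt method is that of Björck and Paige [5, 6], who solve (1.2) with one forward and one backward sweep through the columns of $Q$. The backward errors known for the pair $(x,\lambda)$, however, need not preserve the form of (1.2). Even for the Householder method, the two occurrences of $A$ receive different perturbations [6; 7, Section 20.5].

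An algorithm whose backward error does preserve the form is *strongly stable* in the sense of Bunch [8]. Structured backward errors for such systems are studied in [9, 10, 11], and they can be much larger than unstructured ones. We know of no earlier direct method in working precision that has been proved strongly stable for (1.2).

Here we give such a method. It costs $O(nm)$ operations after the factorization. Its output satisfies (1.2) exactly after small relative changes in $p$, in each component of $b$, and in each column of $A$. This holds for every $A$ with the Householder and Givens methods. With the modified Gram-Schmidt method it holds under a computable test, which is passed if $b=0$ or if $A$ has full numerical rank.

The existing algorithms do not have this property. The usual Householder algorithm can give the pair a backward error of order $K(A)\,\mathrm{eps}$. The Gram-Schmidt algorithms of [1] and [6] can fail to be backward stable even for $x$ alone, in the sense of small relative changes of $A$, $b$, and $p$.

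For $A$ of full numerical rank we also replace (1.3) by a bound governed by the columnwise condition number of the problem. In the arithmetic of [1], the exponent $\kappa$ drops to $3/2$.

Section 2 contains the perturbation theory and Section 3 the algorithms. Rounding errors are analyzed in Sections 4 and 5, and the counterexamples are in Section 6.

## 2. DATA PERTURBATION

For $w\in\mathbb R^m$ put

$$\|w\|_a=\sum_{j=1}^m\|a_j\|\,|w_j|,\qquad \chi=\max_{w\ne0}\frac{\|w\|_a}{\|Aw\|},$$

with $\chi=\infty$ if $A$ is rank deficient. The number $\chi$ is unchanged by column scaling, and $1\le\chi\le m^{1/2}K(A)$. If $\chi<\infty$ and $v=Aw$, the identity $\|v\|^2=w^TA^Tv$ gives

$$\|v\|\le\chi\max_j\frac{|a_j^Tv|}{\|a_j\|}. \tag{2.1}$$

We say that $(x,\lambda)$ has *backward error at most $\eta$* if

$$x+(A+\Delta A)\lambda=p+\Delta p,\qquad (A+\Delta A)^Tx=b+\Delta b \tag{2.2}$$

for some perturbations with

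$$\|\Delta a_j\|\le\eta\|a_j\|\quad(j=1,\dots,m),\qquad |\Delta b|\le\eta|b|,\qquad\|\Delta p\|\le\eta\|p\|.$$

Small residuals in (1.2) do not guarantee this. One further scalar, the *gap* $g=x^T(p-x)-b^T\lambda$, must be small. The construction below is related to the lemmas of Kiełbasiński and Schwetlick [7, Chapters 20 and 21] and to [9].

**THEOREM 2.1.** *Let $\eta\le\frac12$. If*

$$|b_j-a_j^Tx|\le\eta\|a_j\|\|x\|,\qquad j=1,\dots,m, \tag{2.3}$$

$$\|p-x-A\lambda\|\le\eta\bigl(\|p\|+\|\lambda\|_a\bigr), \tag{2.4}$$

$$|g|\le\eta\bigl(\|x\|\|p\|+|b|^T|\lambda|\bigr), \tag{2.5}$$

*then $(x,\lambda)$ has backward error at most $3\eta$. Conversely, backward error at most $\eta$ implies (2.3)–(2.5) with $4\eta$ in place of $\eta$.*

*Proof.* Terms with a zero denominator are to be omitted. Note that $x=0$ forces $b=0$ and $g=0$.

Split $g=g_1+g_2$ with $|g_1|\le\eta\|x\|\|p\|$ and $|g_2|\le\eta|b|^T|\lambda|$. Define

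$$p'=p-\frac{g_1x}{\|x\|^2},\qquad \Delta b_j=\frac{g_2|b_j|\operatorname{sign}\lambda_j}{|b|^T|\lambda|}.$$

Then $x^T(p'-x)=(b+\Delta b)^T\lambda$. Hence the residuals $s=b+\Delta b-A^Tx$ and $t=p'-x-A\lambda$ satisfy $x^Tt=s^T\lambda$. By (2.3), $|s_j|\le\frac52\eta\|a_j\|\|x\|$.

The vectors $t$ and $p-x-A\lambda$ have the same component orthogonal to $x$. By (2.4) this component is $t_1+t_2$, with both terms orthogonal to $x$, $\|t_1\|\le\eta\|p\|$, and $\|t_2\|\le\eta\|\lambda\|_a$. Put

$$w_j=\frac{\|a_j\|\operatorname{sign}\lambda_j}{\|\lambda\|_a},\qquad \Delta A=\frac{xs^T}{\|x\|^2}+t_2w^T,\qquad\Delta p=p'-p-t_1.$$

Then $\Delta A^Tx=s$ and $\Delta A\,\lambda=t-t_1$, which gives (2.2). By orthogonality, $\|\Delta a_j\|\le3\eta\|a_j\|$ and $\|\Delta p\|\le2^{1/2}\eta\|p\|$.

Conversely, the first equation of (2.2) gives (2.4). The second gives $|b_j|\le3\|a_j\|\|x\|$, and then (2.3) with $4\eta$. Together they give

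$$g=\Delta b^T\lambda-x^T\Delta p, \tag{2.6}$$

and so (2.5). ∎

The identity (2.6) holds however large $\Delta A$ is. We also need a columnwise form of the classical forward bound.

**THEOREM 2.2.** *Let $A$ have full rank, and let $(x^*,\lambda^*)$ solve (1.2). If $(x,\lambda)$ has backward error at most $\eta$ and $\eta\chi\le\frac16$, then*

$$\|x-x^*\|\le8\eta\bigl(\chi\|x^*\|+\|\lambda^*\|_a\bigr). \tag{2.7}$$

*If moreover $m=n$, then*

$$\|x-x^*\|\le3\eta\chi\|x^*\|. \tag{2.8}$$

*Proof.* Let $P=I-AA^+$ and $\delta=\|x-x^*\|$. From $A^T(x-x^*)=\Delta b-\Delta A^Tx$ and (2.1),

$$\|(I-P)(x-x^*)\|\le\eta\chi(2\|x^*\|+\delta).$$

If $m=n$, then $P=0$ and (2.8) follows. In general,

$$x-x^*+A(\lambda-\lambda^*)=\Delta p-\Delta A\,\lambda.$$

This gives $\|P(x-x^*)\|\le\eta(\|p\|+\|\lambda\|_a)$. It also gives $\|\lambda-\lambda^*\|_a\le\chi(\delta+\eta\|p\|+\eta\|\lambda\|_a)$, so that $\|\lambda\|_a\le2\|\lambda^*\|_a+\|p\|+2\chi\delta$. Therefore

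$$\delta\le3\eta\chi\delta+2\eta\bigl(\chi\|x^*\|+\|p\|+\|\lambda^*\|_a\bigr).$$

Now use $\|p\|\le\|x^*\|+\|\lambda^*\|_a$. ∎

To first order, a perturbation of $A$ changes $x^*$ by the two orthogonal terms $-A^{+T}\Delta A^Tx^*$ and $-P\,\Delta A\,\lambda^*$. An admissible $\Delta A$ of rank one can give the first the norm $\eta\chi\|x^*\|$ or, if $m<n$, the second the norm $\eta\|\lambda^*\|_a$. Thus, as $\eta\to0$, (2.7) for $m<n$ and (2.8) for $m=n$ are sharp up to absolute constants.

## 3. THE ALGORITHMS

Let $R$, with columns $r_j$, be the computed triangular factor. The modified Gram-Schmidt method also gives $Q$, with normalized columns $q_i$. The Householder and Givens methods give an $n\times n$ matrix $W$ in factored form, with $W^TA\approx\binom R0$.

If some $r_{jj}$ vanishes, we replace it by $\mathrm{eps}\,\|a_j\|$; in the Gram-Schmidt case we then take $q_j=e_1$. Every algorithm begins by solving $R^Td=b$ by substitution.

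For a pair $(\alpha,v)\in\mathbb R^m\times\mathbb R^n$, *step $i$* is

$$\omega=q_i^Tv,\qquad v\leftarrow v-(\omega-\alpha_i)q_i,\qquad\alpha_i\leftarrow\omega. \tag{3.1}$$

The forward sweep $\mathcal F$ performs steps $1,\dots,m$. The backward sweep $\mathcal B$ performs steps $m,\dots,1$. The known algorithms are as follows.

**Algorithm I** [1, (3.4)]. Compute $x=p-Q(Q^Tp-d)$.

**Algorithm II** [1, (3.6)]. Take for $x$ the second block of $\mathcal F(d,p)$.

**Algorithm III** [6]. With Gram-Schmidt factors, compute $(y,h)=\mathcal F(0,p)$ and $(\xi,x)=\mathcal B(d,h)$. With Householder or Givens factors, compute $\binom y{h'}=W^Tp$ and $x=W\binom d{h'}$. In both cases solve $R\lambda=y-d$.

Two effects spoil the gap in Algorithm III. The discarded vector $\xi$ contributes $\|\xi\|^2$, and the two triangular solves perturb $R$ differently. The following algorithm removes both effects.

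**Algorithm IV.**

1. With Gram-Schmidt factors, compute
$$(y,h)=\mathcal F(0,p),\qquad(\xi_1,x_1)=\mathcal B(d,0),\qquad(\xi_2,x_2)=\mathcal B(0,h).$$
With Householder or Givens factors, compute
$$\binom y{h'}=W^Tp,\quad h=\binom0{h'},\quad x_1=W\binom d0,\quad x_2=Wh,\quad\xi_1=\xi_2=0.$$

2. Comparing computed squared norms, take the first case that applies:

   (i) if $\|\xi_2\|\le\|d\|$, set $\gamma=1$ and $\sigma=\|\xi_2\|^2$;

   (ii) if $\|\xi_2\|\le\|x_2\|$, set $\gamma=1+\|\xi_2\|^2/\|x_2\|^2$ and $\sigma=0$;

   (iii) otherwise set $\gamma=\sigma=0$.

3. Compute
$$x=x_1+\gamma x_2,\qquad z=y-d,\qquad T=d^Tz+\|\xi_1\|^2+2\gamma\xi_1^T\xi_2+\sigma.$$

4. If $b=0$, solve $R\lambda=z$ and set $\tau=0$. Otherwise solve for $\lambda$ and the scalar $\tau$ the bordered system
$$R\lambda-\tau d=z,\qquad b^T\lambda=T. \tag{3.2}$$

Case (iii) resembles Kahan's rule of discarding a vector that shrinks under a second orthogonalization [12, Section 6.9]. In exact arithmetic $\gamma=1$ and $\tau=0$.

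The system (3.2) is solved as follows. Choose $k$ maximizing the computed ratio $|b_k|/\|r_k\|$, and put $c=b/b_k$ and $t=T/b_k$. Choose a power of two, $\mu$, such that $\mu\|d\|$ is within a factor $4$ of $\|r_k\|$. Solve

$$Bw=z-t\,r_k,\qquad B=R-r_kc^T-\mu\,d\,e_k^T, \tag{3.3}$$

by two rank-one updates of $R$ with plane rotations [13], followed by back substitution. A zero pivot in column $j$ is replaced by $\mathrm{eps}\,\|r_j\|$. Finally set

$$\lambda_j=w_j\ \ (j\ne k),\qquad\lambda_k=t-\sum_{j\ne k}c_jw_j,\qquad\tau=\mu w_k. \tag{3.4}$$

This takes $O(m^2)$ operations. With Gram-Schmidt factors, Algorithm IV takes $12nm+O(m^2+n)$ in all.

## 4. BASIC RESULTS FOR THE ERROR ANALYSIS

We assume binary floating point arithmetic with rounding to nearest, no underflow or overflow, and $n\,\mathrm{eps}\le\frac12$. From now on, $O(t)$ denotes a scalar or vector of norm at most $Ct$. The constant $C$ is absolute: it does not depend on $m$, $n$, eps, or the data.

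A computed scalar product $u^Tv$ has error $O(\nu\,\mathrm{eps}\,|u|^T|v|)$. Here $\nu=1$ if it is accumulated with precision $\mathrm{eps}^2$, as in [1], and $\nu=n$ in working precision. Define

$$\varepsilon=\begin{cases}(m+\nu m^{1/2})\,\mathrm{eps},&\text{modified Gram-Schmidt method},\\ m\nu\,\mathrm{eps},&\text{Householder method},\\ n\,\mathrm{eps},&\text{Givens method}.\end{cases} \tag{4.1}$$

In Sections 4 and 5 we assume $\varepsilon\le c_0$, where $c_0>0$ is a sufficiently small absolute constant. We say that $A$ has *full numerical rank* if $\varepsilon\chi\le c_0$. The symbols of Section 3 now denote computed values.

For Gram-Schmidt factors, let $u_i=q_i/\|q_i\|$. Let $H_i$ be the reflection of $\mathbb R^{m+n}$ in the hyperplane orthogonal to $(-e_i,u_i)$. It exchanges $(e_i,0)$ and $(0,u_i)$, and it fixes $(e_j,0)$ for $j\ne i$. It is exactly the map (3.1) with $u_i$ in place of $q_i$. This interpretation is due to Sheffield and to Björck and Paige [5]. The next two lemmas put their analysis in the form we need.

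**LEMMA 4.1.** *Let steps (3.1) with distinct indices be applied to $(\alpha,v)$ in floating point arithmetic. The result differs by $O(\varepsilon\|(\alpha,v)\|)$ from that of the corresponding exact reflections.*

*Proof.* Let $N$ be the largest norm of the pairs that occur. Since $\|q_i\|=1+O(\nu\,\mathrm{eps})$, step $i$ commits an error

$$\delta_i(e_i,0)+\delta_i'(0,u_i)+O(\mathrm{eps}\,N),\qquad\delta_i,\delta_i'=O(\nu\,\mathrm{eps}\,N).$$

The later reflections fix $(e_i,0)$. They map $(0,u_i)$ to $Z(e_i,0)$, where $Z$ is the product of all the reflections used. Both families of images are orthonormal, so the total error is

$$O\bigl((m^{1/2}\nu+m)\,\mathrm{eps}\,N\bigr)=O(\varepsilon N).$$

The same estimate holds for each initial part of the sequence. Hence $N\le\|(\alpha,v)\|+O(\varepsilon N)$, and the lemma follows. ∎

**LEMMA 4.2.** *For each of the three factorizations there is an orthogonal matrix $H$ of order $m+n$ such that*

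$$(0,a_j)=H(r_j,0)+O(\varepsilon\|a_j\|),\qquad j=1,\dots,m, \tag{4.2}$$

*and the vectors of Algorithm IV satisfy*

$$\begin{aligned}(0,p)&=H(y,h)+O(\varepsilon\|p\|),\\(\xi_1,x_1)&=H(d,0)+O(\varepsilon\|d\|),\\(\xi_2,x_2)&=H(0,h)+O(\varepsilon\|h\|).\end{aligned} \tag{4.3}$$

*Moreover,*

$$b_j=r_j^Td+O(\varepsilon\|a_j\|\|d\|). \tag{4.4}$$

*Proof.* (a) *Modified Gram-Schmidt method.* Take $H=H_1\cdots H_m$. Lemma 4.1 gives (4.3).

The factorization applies steps $1,\dots,j-1$ to $(0,a_j)$. It obtains $(r_j-r_{jj}e_j,v)$ with $v=r_{jj}u_j+O(\varepsilon\|a_j\|)$; this remains true when a zero pivot is replaced. Now $H_j$ maps $(r_j-r_{jj}e_j,r_{jj}u_j)$ to $(r_j,0)$, which the later reflections fix. Lemma 4.1 then gives (4.2).

(b) *Householder and Givens methods.* We use the standard results of [14, Chapter 3] and [7, Chapter 19]. There is an exactly orthogonal $W_*$ with $a_j=W_*\binom{r_j}0+O(\varepsilon\|a_j\|)$. For any $v$, the computed products $Wv$ and $W^Tv$ differ from $W_*v$ and $W_*^Tv$ by $O(\varepsilon\|v\|)$. Partition $v=\binom{v'}{v''}$ with $v'\in\mathbb R^m$, and take $H(\alpha,v)=\bigl(v',W_*\binom\alpha{v''}\bigr)$.

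In both cases (4.2) gives $\|r_j\|=(1+O(\varepsilon))\|a_j\|$. Substitution is exact for a triangular matrix with relative entrywise perturbations $O(m\,\mathrm{eps})$ [7, Chapter 8], which proves (4.4). ∎

**LEMMA 4.3.** *The computed $\lambda$ and $\tau$ of Algorithm IV satisfy*

$$R\lambda=z+\tau d+O\bigl(\varepsilon(\|\lambda\|_a+|\tau|\|d\|+\|z\|)\bigr), \tag{4.5}$$

$$b^T\lambda=T+O(\varepsilon|b|^T|\lambda|). \tag{4.6}$$

*Proof.* If $b=0$, then $d=\xi_1=0$ and $\sigma=T=0$, and (4.5) is the usual bound for substitution.

Let $b\ne0$, so that $d\neq0$ by (4.4). Since $c_k=1$, the evaluation of (3.4) gives

$$t=c^T\lambda+O(\varepsilon|c|^T|\lambda|). \tag{4.7}$$

Multiplication by $b_k$ gives (4.6).

By the choice of $k$, $\|a_k\||c_j|=O(\|a_j\|)$. Thus column $j$ of each of the three terms of $B$ has norm $O(\|a_j\|)$. Each update rotates its column vector to a multiple of $e_1$, adds the rank-one term to the first row of the rotated matrix, and restores triangular form.

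The two updates use $O(m)$ rotations. Each acts on a vector as an exact rotation, with normwise relative error $O(\mathrm{eps})$ [7, Section 19.6]. Hence the updates, the replacement of zero pivots, and the substitution perturb column $j$ of $B$ by $O(\varepsilon\|a_j\|)$. It follows that

$$Bw=z-t\,r_k+O\bigl(\varepsilon(\|w\|_a+\|z\|+|t|\|a_k\|)\bigr).$$

Here $\|w\|_a=O(\|\lambda\|_a+|\tau|\|d\|)$. Both $\|a_k\||c|^T|\lambda|$ and $|t|\|a_k\|$ are $O(\|\lambda\|_a)$. Now (4.5) follows from (4.7) and the identity

$$R\lambda-\tau d-z=\bigl(Bw-z+t\,r_k\bigr)+(c^T\lambda-t)\,r_k.\qquad∎$$

**LEMMA 4.4.** *If $A$ has full numerical rank, then for all $w,v\in\mathbb R^m$*

$$\|w\|_a\le2\chi\|Rw\|,\qquad\|v\|\le2\chi\max_j\frac{|r_j^Tv|}{\|a_j\|}. \tag{4.8}$$

*Furthermore, $\xi_1=O(\varepsilon\chi\|d\|)$.*

*Proof.* By (4.2),

$$(0,Aw)=H(Rw,0)+O(\varepsilon\|w\|_a). \tag{4.9}$$

Thus $\|w\|_a\le\chi\|Rw\|+O(\varepsilon\chi\|w\|_a)$, which gives the first inequality. The second follows from it as (2.1) did. With $w=R^{-1}d$, (4.9) shows that the first block of $H(d,0)$ is $O(\varepsilon\chi\|d\|)$. Apply (4.3). ∎

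The relation (4.9) itself needs no assumption on the rank.

## 5. ROUNDOFF ERROR ANALYSIS

We can now prove the main result.

**THEOREM 5.1.** *Let $\varepsilon\le c_0$, and suppose that in Algorithm IV*

$$\|\xi_1\|\le\tfrac14\|d\|. \tag{5.1}$$

*Then the computed pair $(x,\lambda)$ satisfies (2.2) with*

$$\|\Delta a_j\|\le C\varepsilon\|a_j\|,\qquad|\Delta b|\le C\varepsilon|b|,\qquad\|\Delta p\|\le C\varepsilon\|p\|,$$

*where $C$ is an absolute constant. The condition (5.1) always holds for the Householder and Givens methods. For the modified Gram-Schmidt method it holds if $b=0$ or if $A$ has full numerical rank.*

*Proof.* For Householder or Givens factors, and for $b=0$, we have $\xi_1=0$. The remaining assertion about (5.1) follows from Lemma 4.4. By Theorem 2.1, it suffices to verify (2.3)–(2.5) with $\eta=O(\varepsilon)$.

By (4.3), the vectors $y$, $h$, $x_2$, $\xi_2$ are $O(\|p\|)$. Since $H$ is orthogonal, (4.3) also gives

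$$\begin{aligned}\|x_1\|^2+\|\xi_1\|^2&=\|d\|^2+O(\varepsilon\|d\|^2),\\ \|x_2\|^2+\|\xi_2\|^2&=\|h\|^2+O(\varepsilon\|h\|^2),\\ x_1^Tx_2+\xi_1^T\xi_2&=O(\varepsilon\|d\|\|h\|),\\ x_1^Tp&=d^Ty+O(\varepsilon\|d\|\|p\|),\\ x_2^Tp&=\|h\|^2+O(\varepsilon\|h\|\|p\|).\end{aligned} \tag{5.2}$$

We have $\gamma=0$ or $1\le\gamma\le2$. The inequalities that select the cases (i)–(iii) hold for the exact norms up to factors $1+O(\varepsilon)$.

*(a) The size of $x$.* Put

$$s=\|d\|+\gamma\|h\|,\qquad M^2=\|d\|^2+\gamma^2\|x_2\|^2.$$

Then $x=x_1+\gamma x_2+O(\varepsilon s)$, and by (5.2)

$$\|x\|^2=M^2-\|\xi_1\|^2-2\gamma\xi_1^T\xi_2+O(\varepsilon s^2). \tag{5.3}$$

In each of the three cases, $\gamma\|\xi_2\|\le(1+O(\varepsilon))M$. The second line of (5.2) then gives $s=O(M)$. By (5.1) and (5.3),

$$\|x\|^2\ge\bigl(1-\tfrac1{16}-\tfrac12-O(\varepsilon)\bigr)M^2.$$

Consequently

$$s=O(\|x\|). \tag{5.4}$$

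*(b) The constraints.* By (4.3),

$$(\xi_1+\gamma\xi_2,\,x)=H(d,\gamma h)+O(\varepsilon s).$$

Taking the scalar product with (4.2) and using (4.4), we get

$$a_j^Tx=r_j^Td+O(\varepsilon\|a_j\|s)=b_j+O(\varepsilon\|a_j\|s).$$

Together with (5.4), this proves (2.3).

*(c) The gap.* In each case

$$\gamma\|h\|^2-\gamma^2\|x_2\|^2=\sigma+O(\varepsilon s^2). \tag{5.5}$$

In case (i) this is the second line of (5.2). In case (ii) that line gives $\gamma\|x_2\|^2=\|h\|^2+O(\varepsilon\|h\|^2)$. In case (iii), $\gamma=\sigma=0$.

Let $\pi=\|\xi_1\|^2+2\gamma\xi_1^T\xi_2+\sigma$, evaluated exactly. From (5.2), (5.3), and (5.5),

$$x^T(p-x)=d^Tz+\pi+O\bigl(\varepsilon s(\|p\|+s)\bigr).$$

Since $\xi_1=O(\|d\|)$ and $\sigma=O(\|d\|^2)$, the computed $T$ satisfies

$$T=d^Tz+\pi+O\bigl(\varepsilon\|d\|(\|p\|+\|d\|)\bigr). \tag{5.6}$$

Using (4.6) and (5.4), we obtain

$$g=O\bigl(\varepsilon(\|x\|\|p\|+\|x\|^2+|b|^T|\lambda|)\bigr).$$

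By the definition of $g$, $\|x\|^2\le\|x\|\|p\|+|b|^T|\lambda|+|g|$. Substituting this and absorbing the term $O(\varepsilon|g|)$ proves (2.5).

*(d) The multiplier equation.* Put

$$\Lambda=\|p\|+\|\lambda\|_a+\|d\|+|\tau|\|d\|.$$

By (4.5),

$$R\lambda=y-(1-\tau)d+O(\varepsilon\Lambda). \tag{5.7}$$

By (4.4), $|b|^T|\lambda|=O(\|d\|\|\lambda\|_a)$. Thus (4.4) and (4.6) give $d^TR\lambda=T+O(\varepsilon\|d\|\Lambda)$. Multiplying (5.7) by $d^T$ and comparing with (5.6), we find

$$\tau\|d\|^2=\pi+O(\varepsilon\|d\|\Lambda). \tag{5.8}$$

Next insert (5.7) into (4.9) with $w=\lambda$, and use (4.3). The result is

$$(0,A\lambda)=(0,p)-(1-\tau)(\xi_1,x_1)-(\xi_2,x_2)+O(\varepsilon\Lambda).$$

Its two blocks give

$$\xi_1+\xi_2=\tau\xi_1+O(\varepsilon\Lambda), \tag{5.9}$$

$$p-x-A\lambda=-\tau x_1+(1-\gamma)x_2+O(\varepsilon\Lambda). \tag{5.10}$$

We claim that

$$|\tau|\|d\|+|1-\gamma|\|x_2\|=O(\varepsilon\Lambda). \tag{5.11}$$

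If $d=0$, the estimates of $|\tau|\|d\|$ below are trivial.

In case (i), $\gamma=1$. Put $\xi=\xi_1+\xi_2$. Then $\|\xi\|\le2\|d\|$ and $\pi=\|\xi\|^2+O(\varepsilon\|d\|^2)$. From (5.8), and from (5.9) and (5.1), respectively,

$$|\tau|\|d\|\le2\|\xi\|+O(\varepsilon\Lambda),\qquad\|\xi\|\le\tfrac14|\tau|\|d\|+O(\varepsilon\Lambda).$$

These two inequalities imply (5.11).

In cases (ii) and (iii), $\sigma=0$ and $\|d\|\le\frac43\|\xi_2\|$. Hence $\|\xi_1\|\le\frac13\|\xi_2\|$ and $|\pi|\le\frac43\|d\|\|\xi_2\|$. Now (5.8) and (5.9) give

$$|\tau|\|d\|\le\tfrac43\|\xi_2\|+O(\varepsilon\Lambda),$$

$$\|\xi_2\|\le\|\xi_1\|+\tfrac14|\tau|\|d\|+O(\varepsilon\Lambda)\le\tfrac23\|\xi_2\|+O(\varepsilon\Lambda).$$

So $\|\xi_2\|$ and $|\tau|\|d\|$ are $O(\varepsilon\Lambda)$. In both cases the choice of $\gamma$ gives $|1-\gamma|\|x_2\|=O(\|\xi_2\|+\varepsilon\|x_2\|)$. This completes the proof of (5.11).

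By (5.10) and (5.11), $p-x-A\lambda=O(\varepsilon\Lambda)$. By (5.7) and (5.11), $\|d\|=O(\|p\|+\|\lambda\|_a+\varepsilon\Lambda)$. Therefore $\Lambda=O(\|p\|+\|\lambda\|_a)$, which proves (2.4). ∎

If only $x$ is of interest, $b$ need not be perturbed. It suffices to divide column $j$ of $A+\Delta A$ by $1+\Delta b_j/b_j$ whenever $b_j\ne0$.

Theorems 5.1 and 2.2 give the following forward bound.

**COROLLARY 5.1.** *If $A$ has full numerical rank, Algorithm IV with any of the three factorizations gives*

$$\|x-x^*\|=\begin{cases}O\bigl(\varepsilon(\chi\|x^*\|+\|\lambda^*\|_a)\bigr),&m<n,\\ O(\varepsilon\chi\|x^*\|),&m=n.\end{cases} \tag{5.12}$$

The first of these bounds also holds for the unmodified Algorithm II. For $b=0$, a bound of this type goes back to Björck [15].

**THEOREM 5.2.** *If $A$ has full numerical rank, Algorithm II with modified Gram-Schmidt factors gives, for all $m\le n$,*

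$$\|x-x^*\|=O\bigl(\varepsilon(\chi\|x^*\|+\|\lambda^*\|_a)\bigr). \tag{5.13}$$

*Proof.* Let $w=R^{-1}d$. By (4.8) and (4.9), $\|w\|_a\le2\chi\|d\|$ and $Aw=O(\|d\|)$. By (4.4),

$$\|d\|^2=(Aw)^Tx^*+O(\varepsilon\chi\|d\|^2),$$

so $d=O(\|x^*\|)$.

Put $d_i^*=u_i^Tx^*$. Every $H_i$ fixes $(d^*,x^*)$. The scalar product of this vector with (4.2) gives

$$b_j=r_j^Td^*+O\bigl(\varepsilon\|a_j\|(\|d^*\|+\|x^*\|)\bigr).$$

Comparing with (4.4) and using (4.8), we get $d-d^*=O(\varepsilon\chi(\|d^*\|+\|x^*\|))$. Since $\|d^*\|\le\|d\|+\|d-d^*\|$, it follows that $d-d^*=O(\varepsilon\chi\|x^*\|)$.

Now $(d,p)=(d^*,x^*)+(d-d^*,0)+(0,A\lambda^*)$. Hence, by (4.9),

$$H^T(d,p)=(d^*+R\lambda^*,\,x^*)+O\bigl(\varepsilon(\chi\|x^*\|+\|\lambda^*\|_a)\bigr).$$

By Lemma 4.1 the computed sweep adds an error $O(\varepsilon(\|d\|+\|p\|))$. This is covered by (5.13), since $\|p\|\le\|x^*\|+\|\lambda^*\|_a$. ∎

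In [1] the Gram-Schmidt vectors are not normalized. If row $i$ of that $R$ is multiplied by $\|q_i\|$ and $d_i$ is divided by $\|q_i\|$, the local errors have the form used in Lemma 4.1. Theorem 5.2 therefore covers that version too.

## 6. INSTABILITY OF THE UNCORRECTED ALGORITHMS

In this section scalar products are either accumulated with precision $\mathrm{eps}^2$ or summed from left to right. The first example concerns $x$ alone. It shows that no fixed number of Gram-Schmidt sweeps can replace the choice of $\gamma$.

**THEOREM 6.1.** *Let $\rho$ be a power of two with $4\,\mathrm{eps}\le\rho\le\frac18$. There is a $4\times2$ floating point matrix $A$, with $K(A)\,\mathrm{eps}\le3\rho$, that has the following property for $b=0$ and $p=e_2$.*

*Let $x$ be computed from $p$ by $N$ steps $x\leftarrow x-(q_i^Tx)q_i$ with the modified Gram-Schmidt vectors, the index $i$ changing $\ell\ge1$ times. If $x$ is the projection of $p+\Delta p$ onto the null space of $(A+\Delta A)^T$, with $\Delta A$ of any size, then*

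$$\|\Delta p\|\ge\tfrac16(\rho/3)^\ell-O(N\,\mathrm{eps}). \tag{6.1}$$

*The same bound, with $\ell=1$ and $N=2$, holds for Algorithm I.*

*Proof.* We may assume $N\,\mathrm{eps}\le1$. Put $\delta=\mathrm{eps}/\rho$ and

$$a_1=\tfrac12(1,1,1,1)^T,\qquad v=\tfrac\delta2(-1,1,-1,1)^T+\mathrm{eps}\,e_4,\qquad a_2=a_1+v.$$

All entries are floating point numbers, and $q_1=a_1$. The scalar product $q_1^Ta_2=1+\mathrm{eps}/2$ is rounded to $1$. The subtraction then returns $v$ exactly, so $q_2=v/\|v\|+O(\mathrm{eps})$.

In this proof let $u_1=a_1$ and $u_2=v/\|v\|$. We have $\|v\|^2=\delta^2(1+\rho+\rho^2)$, and

$$\theta=u_1^Tu_2=\frac{\rho}{2(1+\rho+\rho^2)^{1/2}}\in\Bigl[\frac\rho3,\frac1{16}\Bigr].$$

The product of the singular values of $A$ is $\|v\|(1-\theta^2)^{1/2}\ge\delta$, and $\|A\|^2\le3$. Hence $K(A)\le3/\delta$.

Define the unit vectors

$$f_1=\frac{u_2-\theta u_1}{(1-\theta^2)^{1/2}},\qquad f_2=\frac{u_1-\theta u_2}{(1-\theta^2)^{1/2}}.$$

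Then $f_1^Tf_2=-\theta$, and $I-u_iu_i^T$ acts as $f_if_i^T$ on the range of $A$. Since $u_1^Tp=\frac12$ and $0.468\le u_2^Tp\le\frac12$, both numbers $\varphi_i=f_i^Tp$ lie in $[0.43,0.51]$.

Let $i$ be the first index used and $j$ the last. With $P=I-AA^+$,

$$x=Pp+(-\theta)^\ell\varphi_if_j+O(N\,\mathrm{eps}).$$

Thus $\|x\|\le1+O(N\,\mathrm{eps})$, and

$$x^T(p-x)=(-\theta)^\ell\varphi_i\varphi_j-\theta^{2\ell}\varphi_i^2+O(N\,\mathrm{eps}).$$

The first two terms together have modulus at least $\theta^\ell(0.43^2-0.51^2/16)\ge\theta^\ell/6$. By (2.6), $x^T(p-x)=-x^T\Delta p$, and (6.1) follows.

For Algorithm I, $\|x\|\le1+O(\mathrm{eps})$ and $x^T(p-x)=-2\theta(u_1^Tp)(u_2^Tp)+O(\mathrm{eps})$. The same argument applies. ∎

Algorithm II has $\ell=1$, and the Gram-Schmidt form of Algorithm III has $\ell=2$. If $\rho$ is fixed, however small, their backward errors do not tend to zero with eps. On the same data, Algorithm IV has backward error $O(\mathrm{eps})$.

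The second example shows that an exact factorization does not make Algorithm III strongly stable, even if $\Delta b$ is measured only in norm.

**THEOREM 6.2.** *Let $\delta$ be a power of two with $\mathrm{eps}\le\delta\le\frac18$. Put $\zeta=\mathrm{eps}/(4\delta)$ and*

$$A=\begin{bmatrix}\delta&-1&-1\\0&1&1\\0&0&\delta\end{bmatrix},\qquad b=\begin{bmatrix}\delta\\0\\0\end{bmatrix},\qquad p=\begin{bmatrix}1\\1+\zeta\\1\end{bmatrix}.$$

*Then $1/\delta\le K(A)\le5/\delta$. Suppose that the pair computed by Algorithm III, with any of the three factorizations, satisfies (2.2) with $\|\Delta p\|\le\eta\|p\|$, $\|\Delta b\|\le\eta\|b\|$, and arbitrary $\Delta A$. Then*

$$\eta\ge K(A)\,\mathrm{eps}/100.$$

*Proof.* The squared Frobenius norms of $A$ and $A^{-1}$ are $4+2\delta^2$ and $1+4/\delta^2$, which gives the bounds on $K(A)$.

Up to immaterial signs, each method returns $R=A$ and the identity as orthogonal factor. The algorithm obtains $x=d=(1,1,0)^T$ and $y-d=(0,\zeta,1)^T$ without error. In the back substitution, $\zeta-1/\delta$ is rounded to $-1/\delta$, so that

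$$\lambda=(0,-1/\delta,1/\delta)^T,\qquad g=\zeta.$$

By (2.6),

$$\zeta\le\eta\bigl(\|b\|\|\lambda\|+\|x\|\|p\|\bigr)\le5\eta.$$

Hence $\eta\ge\mathrm{eps}/(20\delta)\ge K(A)\,\mathrm{eps}/100$. ∎

## 7. CONCLUSIONS

Strong stability for (1.2) amounts to two small residuals and a small gap. The known algorithms can leave the gap too large. Algorithm IV controls it in $O(nm)$ operations, without iterative refinement and without requiring extra precision.

For the Householder and Givens methods, only the computation of the multiplier changes in substance, and no hypothesis on the rank or conditioning of $A$ is needed. For the modified Gram-Schmidt method, the projection itself must be corrected. If $b\ne0$ and $A$ lacks full numerical rank, the test (5.1) may fail. We then make no claim for the Gram-Schmidt version, and one of the other two factorizations should be used.

In the arithmetic of [1], the modified Gram-Schmidt method has $\varepsilon\le2m\,\mathrm{eps}$. Since $\chi\le m^{1/2}K(A)$ and $\|\lambda^*\|_a\le\chi\|x^*-p\|$, both (5.12) and (5.13) imply (1.3) with $\kappa=3/2$. For this it is enough that $m^{3/2}K(A)\,\mathrm{eps}$ be small. Unlike those of [1], our absolute constants have not been evaluated.

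The new bounds are also invariant under scaling of the constraints. The product $K(A)\|x^*-p\|$ is replaced by $\|\lambda^*\|_a$, which can be as small as $\|x^*-p\|$. For $m=n$, the bound for Algorithm IV does not depend on $p$ at all.

## REFERENCES

1. M. Arioli and A. Laratta, Error analysis of algorithms for computing the projection of a point onto a linear manifold, *Linear Algebra Appl.* 82:1–26 (1986).
2. M. Arioli and A. Laratta, Error analysis of an algorithm for solving an underdetermined linear system, *Numer. Math.* 46:255–268 (1985).
3. J. W. Demmel and N. J. Higham, Improved error bounds for underdetermined system solvers, *SIAM J. Matrix Anal. Appl.* 14:1–14 (1993).
4. A. J. Cox and N. J. Higham, Accuracy and stability of the null space method for solving the equality constrained least squares problem, *BIT* 39:34–50 (1999).
5. Å. Björck and C. C. Paige, Loss and recapture of orthogonality in the modified Gram-Schmidt algorithm, *SIAM J. Matrix Anal. Appl.* 13:176–190 (1992).
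6. Å. Björck and C. C. Paige, Solution of augmented linear systems using orthogonal factorizations, *BIT* 34:1–24 (1994).
7. N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, Philadelphia, 2002.
8. J. R. Bunch, The weak and strong stability of algorithms in numerical linear algebra, *Linear Algebra Appl.* 88/89:49–66 (1987).
9. J.-G. Sun, Structured backward errors for KKT systems, *Linear Algebra Appl.* 288:75–88 (1999).
10. X. Li and X. Liu, Structured backward errors for structured KKT systems, *J. Comput. Math.* 22:605–610 (2004).
11. Sk. S. Ahmad and P. Khatun, Structured backward errors of sparse generalized saddle point problems with Hermitian block matrices, *Electron. Trans. Numer. Anal.* 63:401–423 (2025).
12. B. N. Parlett, *The Symmetric Eigenvalue Problem*, Prentice-Hall, Englewood Cliffs, N.J., 1980.
13. P. E. Gill, G. H. Golub, W. Murray, and M. A. Saunders, Methods for modifying matrix factorizations, *Math. Comp.* 28:505–535 (1974).
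14. J. H. Wilkinson, *The Algebraic Eigenvalue Problem*, Clarendon, Oxford, 1965.
15. Å. Björck, Solving linear least squares problems by Gram-Schmidt orthogonalization, *BIT* 7:1–21 (1967).
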